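\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\aA}{\mathsf A}
\newcommand{\aB}{\mathsf B}
\newcommand{\aC}{\mathsf C}
\newcommand{\aO}{\mathsf O}
\newcommand{\aX}{\mathsf X}
\newcommand{\mc}{\mathcal}

\title{\LARGE\bf On the Undecidability of Leadership Emergence\\ in Opinion Dynamics on Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alutto, Zino, Johansson and Fontan coupled Friedkin--Johnsen opinion dynamics with a replicator equation for leadership, and asked whether one can predict who will lead and who will follow. We prove that, in general, no algorithm can. Let all agents share the same rational conviction parameter $\rho\in(0,3+2\sqrt2)$. For each such $\rho$, we construct one strongly connected directed network, with fixed algebraic weights and initial opinions, on which it is undecidable from the initial leadership levels whether a designated agent emerges as a leader. No family of finitely checkable sufficient conditions captures all cases in which this agent leads, or all cases in which it follows. The weights are tuned exactly and some initial leadership levels are very close to one, but the outcome of each instance persists on an open set of initial leadership levels. The proof rests on a piecewise-linear reduction of the model, whose error is independent of the time between events as long as established leaders cut every feedback loop. It also shows that agents can gain and lose leadership forever.
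\end{abstract}

\section{Introduction}

In the classical models of opinion formation of Taylor~\cite{taylor} and of Friedkin and Johnsen~\cite{fj}, each individual has a fixed resistance to social influence, and the outcome of a discussion is found by solving a linear system. Models in which influence itself evolves often remain predictable. For instance, social power in the DeGroot--Friedkin model is ultimately ordered by network centrality~\cite{jia}.

Alutto, Zino, Johansson and Fontan proposed two models in which leadership grows with conviction and declines with misalignment. For the first, they gave sufficient conditions for convergence~\cite{alutto0}. In the second~\cite{alutto}, which is the subject of this paper, leadership obeys a replicator equation, and each agent has a single parameter $\rho_i$ that weighs conviction against misalignment. They asked whether leaders and followers can be identified in advance, and whether these roles belong to the individual or depend on the group. They obtained sufficient conditions for each role, which leaves the problem of finding a complete criterion.

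We show that no effective complete criterion exists. Fix a rational $\rho\in(0,3+2\sqrt2)$, common to all agents. For any two-counter machine, we build a strongly connected directed network in which the fate of one agent records whether the machine halts. The weights and initial opinions are exactly tuned algebraic numbers that do not depend on the input. The input enters only through the initial leadership, which may vary in an open box close to the boundary of $[0,1]^n$. The leadership of the designated agent converges in every instance, either to $1$ or to a fixed number below $1$. For a universal machine, it is undecidable which limit is reached.

Hardness results are known for opinion models with discontinuous rules, such as influence systems~\cite{chazelle} and majority diffusion~\cite{chistikov}. The closest results concern replicator dynamics in games designed for the purpose. Andrade, Frongillo and Piliouras~\cite{andrade} prove Turing completeness on an invariant submanifold, and Hirota~\cite{hirota} obtains noncomputable basin probabilities, storing stacks in the scores of strategies. We also use accumulated payoffs as memory. In~\cite{alutto}, however, the payoff functions are prescribed, and an agent sees the others only through one nonnegative weighted average, so these constructions do not apply.

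Our proof has two main ingredients. The first is a reduction theorem for the log-odds of leadership. Piecewise-linear descriptions in logarithmic coordinates are familiar from heteroclinic dynamics~\cite{may,alishah}. Here a deposed leader settles at an interior leadership level, so the reduced dynamics is stopped at zero, and we need a bounded additive error. The second ingredient is a self-correcting clock of five agents, whose phases lengthen geometrically. Relative to the phase lengths, the errors become summable, and a computation can run forever. We also borrow three standard ideas: simulating machines by piecewise-linear maps~\cite{koiran,siegelmann}, alternating between two copies of the state under a clock~\cite{branicky}, and coding numbers by event times~\cite{maass}.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:general} proves the reduction theorem. Section~\ref{sec:main} constructs the network and proves undecidability (Theorem~\ref{th:main} and Corollary~\ref{cor:main}). Section~\ref{sec:end} lists open questions.

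\section{Leadership-opinion Model}\label{sec:model}

\subsection{Coupled dynamics}

There are $n$ agents and a nonnegative row-stochastic matrix $W$. Agent $i$ \emph{listens to} $j$ if $W_{ij}>0$, and this relation defines a directed graph. Agent $i$ has opinion $x_i\in[-1,1]$, leadership $y_i\in[0,1]$ and initial opinion $p_i=x_i(0)$. With $s_i(x)=\sum_jW_{ij}x_j$, the model of~\cite{alutto} is
\begin{equation}\label{eq:model}
\begin{cases}
\dot x_i=-x_i+(1-y_i)s_i(x)+y_ip_i,\\
\dot y_i=y_i(1-y_i)h_i(x),
\end{cases}
\end{equation}
where $h_i(x)=\rho_ix_i^2-(x_i-s_i(x))^2$. The set $[-1,1]^n\times[0,1]^n$ is positively invariant~\cite[Lemma~1]{alutto}. Agent $i$ \emph{emerges as a leader} if $y_i(t)\to1$, and \emph{as a follower} if $y_i(t)$ has a limit smaller than $1$.

\begin{assumption}\label{ass}
For all $i$, we have $\rho_i=\rho>0$, $p_i\ne0$ and $y_i(0)\in(0,1)$.
\end{assumption}

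This assumption holds throughout. A \emph{network} is a triple $(W,p,\rho)$. We regard $p$ as a parameter, so that a solution can be restarted from any opinion vector in $[-1,1]^n$. We write $r=\sqrt\rho$ and $M=\max\{\rho,4\}$, and $\|\cdot\|$ is the maximum norm.

\subsection{Credit and levels}

We call $v_i=\log(y_i/(1-y_i))$ the \emph{credit} of agent $i$, after Hollander's idiosyncrasy credit~\cite{hollander}, which a leader earns by conforming and spends by deviating. It satisfies
\begin{equation}\label{eq:credit}
\dot v_i=h_i(x),\qquad|\dot v_i|\le M,\qquad1-y_i\le e^{-v_i}.
\end{equation}
The \emph{level} of agent $i$ is $\sigma_i(x)=s_i(x)/p_i$. If $x_i=p_i$, then $h_i=p_i^2G(\sigma_i)$, where
\[
G(\sigma)=\rho-(1-\sigma)^2.
\]
A level $\sigma$ is \emph{supportive} if $\sigma>0$ and $G(\sigma)>0$. It is \emph{hostile} if $\sigma\ne0$ and $G(\sigma)<0$. A level can be hostile by being too low or by being too high, and we shall use both possibilities.

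For $z\in[0,1]$, define
\[
H_\sigma(z)=\rho\big(\sigma+z(1-\sigma)\big)^2-z^2(1-\sigma)^2,
\]
so that $H_\sigma(0)=\rho\sigma^2$ and $H_\sigma(1)=G(\sigma)$. If $\sigma$ is supportive, then $H_\sigma>0$ on $[0,1]$, because it has the sign of the affine function $r(\sigma+z(1-\sigma))-z|1-\sigma|$, which is positive at both endpoints. If $\sigma$ is hostile, then $H_\sigma$ has degree at most two and opposite signs at the endpoints. It therefore has exactly one zero $z_\sigma\in(0,1)$, and this zero is simple. In this case we set
\[
F(\sigma)=\sigma+z_\sigma(1-\sigma),\qquad v_\sigma=\log\frac{z_\sigma}{1-z_\sigma}.
\]
Substitution shows that, for hostile $\sigma$,
\begin{equation}\label{eq:F}
F(\sigma)=\begin{cases}\sigma/(1+r)&\text{if }\sigma<0,\\ \sigma/(1-r)&\text{if }0<\sigma<1-r.\end{cases}
\end{equation}

\section{General Results on the Model}\label{sec:general}

We begin with a single agent whose input is constant up to an integrable error, and we omit its index.

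\begin{lemma}\label{lem:one}
Fix $p\in[-1,1]\setminus\{0\}$, a supportive or hostile level $\sigma$ with $|p\sigma|\le1$, and $K>0$. There is a constant $C$ such that the following holds for every $\tau>0$, every initial opinion in $[-1,1]$, and every continuous input $s:[0,\tau]\to[-1,1]$ with $\int_0^\tau|s-p\sigma|\le K$.
\begin{itemize}
\item[(i)] If $\bar v(t)=\bar v(0)+p^2G(\sigma)t$ is nonnegative on $[0,\tau]$ and $|v(0)-\bar v(0)|\le K$, then
$\int_0^\tau(|x-p|+1-y)\le C$.
\item[(ii)] If $\sigma$ is hostile and $|v(0)|\le K$, then
$\int_0^\tau(|x-pF(\sigma)|+|v-v_\sigma|)\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
All constants below depend only on $\rho,p,\sigma,K$. Let $\dot z=y-z$ with $z(0)=1$, so that $z\in[0,1]$, and put $\xi=p(\sigma+z(1-\sigma))$. Then
\[
\tfrac{d}{dt}(x-\xi)=-(x-\xi)+(1-y)(s-p\sigma),
\]
and hence $\int_0^\tau|x-\xi|\le2+K$. It follows that
\begin{equation}\label{eq:vH}
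\dot v=p^2H_\sigma(z)+\omega(t),\qquad\textstyle\int_0^\tau|\omega|\le K_1,
\end{equation}
for a constant $K_1$. The equation for $z$ also gives
\begin{equation}\label{eq:z}
\textstyle\int_0^t(1-z)\le\int_0^t(1-y)\le\int_0^te^{-v}.
\end{equation}

(i) Since $|\xi-p|\le2(1-z)$, it suffices to bound $\int_0^\tau(1-y)$. If $\sigma$ is supportive, then $v(t)\ge-K-K_1+tp^2\min H_\sigma$, and the bound follows from~\eqref{eq:z}.

If $\sigma$ is hostile, put $g=p^2|G(\sigma)|$, so that $\bar v(t)\ge g(\tau-t)$. Let $L_0>0$ be a Lipschitz constant of $p^2H_\sigma$. By \eqref{eq:vH} and~\eqref{eq:z},
\[
|v(t)-\bar v(t)|\le K+K_1+L_0\textstyle\int_0^te^{-v}.
\]
Let $K_2=K+K_1+1$, and choose $t_*>0$ with $L_0e^{K_2-gt_*}<g$. If $t\le\tau-t_*$ and $|v-\bar v|\le K_2$ on $[0,t]$, the last term above is at most $L_0e^{K_2-gt_*}/g<1$. By continuity, $|v-\bar v|<K_2$ up to time $\tau-t_*$. Thus $\int_0^\tau(1-y)\le1/L_0+t_*$.

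(ii) Write $\tilde z=z-z_\sigma$, $\tilde v=v-v_\sigma$ and $p^2H_\sigma(z)=-k(z)\tilde z$, where $k$ is continuous and positive on $[0,1]$. Consider
\[
U_0=\int_{v_\sigma}^v\!\Big(\frac1{1+e^{-w}}-z_\sigma\Big)dw+\int_{z_\sigma}^z\!k(w)(w-z_\sigma)\,dw.
\]
Both terms are nonnegative, and the first tends to infinity with $|v|$. Along the solution,
\[
\dot U_0=-k\tilde z^2+(y-z_\sigma)\omega\le|\omega|,
\]
so $v$ stays in a fixed compact interval. There, $U_0$ is comparable to $\tilde z^2+\tilde v^2$, and $y-z_\sigma=\psi\tilde v$ with $\psi$ between two positive constants. Since $\dot{\tilde z}=\psi\tilde v-\tilde z$, the function $U=U_0-\epsilon\tilde z\tilde v$ satisfies
\[
\dot U=-(1-\epsilon)k\tilde z^2-\epsilon\psi\tilde v^2+\epsilon\tilde z\tilde v+(\psi\tilde v-\epsilon\tilde z)\omega.
\]
For a small fixed $\epsilon>0$, the function $U$ is comparable to $\tilde z^2+\tilde v^2$, and $\dot U\le-c_1U+c_2\sqrt U|\omega|$ with $c_1,c_2>0$. Therefore
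\[
\textstyle\int_0^\tau\sqrt U\le\big(2\sqrt{U(0)}+c_2K_1\big)/c_1.
\]
As $|\xi-pF(\sigma)|\le2|\tilde z|$, the claim follows.
\end{proof}

The lemma suggests a simpler dynamics. An agent holds its initial opinion while its credit lasts, and it is a partial follower while it has no credit and faces a hostile level.

\begin{definition}\label{def:red}
Let $[0,\tau]$ be divided into finitely many intervals of positive length, called \emph{stages}. A \emph{reduced trajectory} consists of a continuous $\bar v:[0,\tau]\to[0,\infty)^n$ and a function $\bar x$ with values in $[-1,1]^n$, constant on each stage. On each stage, every agent $i$ must be either
\begin{itemize}
\item \emph{up}: $\bar x_i=p_i$, the level $\sigma_i(\bar x)$ is supportive or hostile, and $\dot{\bar v}_i=p_i^2G(\sigma_i(\bar x))$; or
\item \emph{down}: $\bar v_i=0$, the level $\sigma_i(\bar x)$ is hostile, and $\bar x_i=p_iF(\sigma_i(\bar x))$.
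\end{itemize}
The trajectory is \emph{regular} if, for every stage $J$, every directed cycle (including self-loops) contains an agent with $\bar v_i\ge2M|J|$ at the start of $J$.
\end{definition}

Regularity says that established leaders cut all feedback loops, although the leaders who do so may change from stage to stage.

\begin{theorem}\label{th:red}
For every network there is $K_0\ge2$ with the following property. For all $N,K$ there is $C$ such that, for every regular reduced trajectory with at most $N$ stages and every solution of~\eqref{eq:model} with $\|v(0)-\bar v(0)\|\le K$,
\[
\sup_{[0,\tau]}\|v-\bar v\|\le C,\qquad\int_0^\tau\|x-\bar x\|\le C.
\]
Moreover, outside a set of times of measure at most $C$, every up agent has $v_i\ge0$ and every down agent has $|v_i|\le K_0$. The constant $C$ depends neither on the lengths of the stages nor on the opinions at time $0$.
\end{theorem}

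\begin{proof}
On a regular stage the down agents span no cycle, so $\bar x$ is determined recursively by the set of down agents. Hence only finitely many levels can occur. Let $K_0$ be $2$ plus the largest $|v_\sigma|$ over the hostile ones, with $K_0=2$ if there are none.

By induction on $N$, it suffices to treat one stage $[0,\tau]$. Let $\mc S$ be the set of agents with $\bar v_i(0)\ge2M\tau$. These agents are up. By~\eqref{eq:credit}, they satisfy $v_i\ge M\tau-K$ throughout the stage, and thus
\[
\textstyle\int_0^\tau(1-y_i)\le\tau e^{K-M\tau}\le e^K/M.
\]
The identity
\begin{equation}\label{eq:xp}
\tfrac d{dt}(x_i-p_i)=-(x_i-p_i)+(1-y_i)(s_i-p_i)
\end{equation}
then bounds $\int_0^\tau|x_i-\bar x_i|$ for $i\in\mc S$.

By regularity, the other agents can be ordered so that each listens only to $\mc S$ and to earlier agents. Applying Lemma~\ref{lem:one} in this order bounds $\int_0^\tau|x_i-\bar x_i|$ for every $i$. Since $\dot{\bar v}_i=h_i(\bar x)$ for both up and down agents, and $h_i$ is Lipschitz on the cube, $v-\bar v$ is bounded as well.

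We have also bounded $\int(1-y_i)$ for up agents and $\int|v_i-v_{\sigma_i(\bar x)}|$ for down agents. Markov's inequality gives the bound on the exceptional times.
\end{proof}

\section{Undecidability of Leadership Emergence}\label{sec:main}

Fix a rational $\rho\in(0,3+2\sqrt2)$, so that $r<1+\sqrt2$. We first encode a machine in a map made of simple gates. We then build a network whose reduced dynamics iterates this map, and finally pass to the true solutions.

\subsection{Counter machines and gates}

A \emph{two-counter machine} has a finite control and two counters $m_1,m_2\in\{0,1,\dots\}$. Its control state, together with the information on which counters are zero, determines the next control state and an increment in $\{-1,0,1\}$ for each counter. A zero counter is never decremented. On input $m$, the counters start at $(m,0)$. By Minsky's theorem~\cite[Ch.~14]{minsky}, there is such a machine whose set of halting inputs is undecidable. Its set of nonhalting inputs is then not recursively enumerable.

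Given a machine, we add to its control a \emph{flag} bit with initial value $f\in\{0,1\}$. If the machine halts, it flips the flag once and then idles. The \emph{final flag} is therefore $1-f$ if the machine halts, and $f$ otherwise.

\begin{lemma}\label{lem:gates}
For every two-counter machine there are constants $\epsilon_0,\gamma>0$, a map $\Phi:\mathbb R^q\to\mathbb R^q$ of the form
\begin{equation}\label{eq:gate}
\Phi_i(u)=a_i+\min\{b_iu_{i'},\,b_iu_{i''}\},\qquad a_i,b_i\in\mathbb Q,
\end{equation}
where $i',i''$ are indices depending on $i$, and points $u^{m,f}\in\mathbb Q^q$ computable from $(m,f)$, with the following property. Every sequence with
\begin{equation}\label{eq:pseudo}
u^0=u^{m,f},\qquad\|u^{l+1}-\Phi(u^l)\|\le\epsilon_02^{-m}4^{-l}
\end{equation}
stays in $[\frac14,\frac34]^q$. Moreover, $u_1^l\to\frac12+\gamma$ if the final flag is $1$, and $u_1^l\to\frac12-\gamma$ if it is $0$.
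\end{lemma}

\begin{proof}
Code a configuration by the bits of its control state and the numbers $2^{-m_1},2^{-m_2}$. An \emph{$\epsilon$-code} has absolute error at most $\epsilon$ in the bits and relative error at most $\epsilon$ in the two numbers. For $\epsilon\le1/10$, the function
\[
\xi\mapsto\min\{1,\max\{0,4\xi-5/2\}\},
\]
applied to each coordinate, returns the exact bits and the exact zero tests. Using $\min$, $\max$ and $\xi\mapsto1-\xi$, we compute the next control state and, for each counter, bits $e_{-1},e_0,e_1$ indicating its increment. We update the counter coordinate $\xi$ to
\[
\max_{\iota\in\{-1,0,1\}}\min\{2^{-\iota}\xi,\,2e_\iota\}.
\]
The resulting map $\Psi$ sends every $\epsilon$-code to an $\epsilon$-code of the next configuration, with exact bits.

Gates of the form~\eqref{eq:gate} include constants, affine functions of one variable, $\min$ and $-\max$. Thus $\Psi$ is computed by a layered circuit of such gates, of some depth $P$. Identify its output layer with its input layer, called layer $0$, and let $\Phi$ update all $P$ layers simultaneously. Initially, put the exact initial code in layer $0$, and its partial evaluations in the other layers.

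Consider a sequence with the errors in~\eqref{eq:pseudo}. Since the gates are Lipschitz, layer $0$ at time $l+P$ differs by at most $C_1\epsilon_02^{-m}4^{-l}$ from the image under $\Psi$ of layer $0$ at time $l$. Here $C_1$ depends only on the circuit. For $0<l<P$, layer $0$ is within $C_1\epsilon_02^{-m}$ of the code after one machine step.

It follows by induction that layer $0$ at time $l$ is a $6C_1\epsilon_0$-code of the configuration after $\lceil l/P\rceil$ steps, provided $6C_1\epsilon_0\le1/10$. Indeed, the accuracy for $l<P$ is $2C_1\epsilon_0$. The counters coded at time $l+P$ are at most $m+l+1$, so passing from $l$ to $l+P$ costs at most $2C_1\epsilon_02^{-l}$.

All layers are therefore bounded, uniformly in $m$. The flag coordinate of layer $0$, which we number first, converges to the final flag. Finally, change every coordinate by $\xi\mapsto\frac12+(\xi-\frac12)/R$ for a large integer $R$. This preserves the form~\eqref{eq:gate} and gives the claim, with $\gamma=1/(2R)$ and with $\epsilon_0$ divided by $R$.
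\end{proof}

\subsection{Construction of the network}

For $g\le\rho$, let $\ell^\pm(g)=1\pm\sqrt{\rho-g}$, so that $G(\ell^\pm(g))=g$. Choose a rational supportive level $\beta<1$ and an integer $\lambda\ge2$, and put
\begin{gather*}
c=\lambda(\lambda+1),\qquad\vartheta=\lambda^{-1}+\lambda^{-2},\qquad\Lambda=1+\vartheta+\lambda^{-3},\\
\mu=G(\beta)/c,\qquad\alpha=\ell^-(-\mu),\qquad\alpha_\aO=1-\sqrt{2\rho\Lambda}.
\end{gather*}
For all large $\lambda$, both $\alpha$ and $\alpha_\aO$ are nonzero, and hence hostile. We require this and, if $r\ge1$, also that
\begin{equation}\label{eq:gain}
\frac{\beta-\alpha}{1-F(\alpha)}<1.
\end{equation}
This can be achieved because, by~\eqref{eq:F}, the ratio tends to $(r^2-1)/(2r)<1$ as $\beta\downarrow0$ and $\lambda\to\infty$. The upper bound on $\rho$ is used only here.

Add to the gates of Lemma~\ref{lem:gates} a constant gate with index $0$, given by $a_0=1/\lambda$ and $b_0=0$. For a small rational $\delta>0$ and $0\le i\le q$, set
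\begin{gather*}
w_i=\lambda\sqrt{\delta|b_i|/2},\qquad
\pi_i=\begin{cases}1+w_i/2&\text{if }b_i\ge0,\\1+3w_i/2&\text{if }b_i<0,\end{cases}\\
g_i=G(\pi_i),\qquad\kappa_i=\vartheta g_i-\lambda\delta(1-a_i),\\
\pi_i^+=\ell^+(-\kappa_i),\qquad\alpha_\delta=\ell^-(-\delta),\\
\Gamma=\rho(c^{-1}+c^{-2})/\delta-1,\qquad\eta=(1+\lambda)/\Gamma,\\
\alpha'=\ell^-(-(1+\eta)\mu),\qquad\beta'=\ell^-((c+\eta)\mu).
\end{gather*}
As $\delta\to0$, we have $w_i=O(\sqrt\delta)$, $0<\eta=O(\delta)$ and $\kappa_i\to\vartheta\rho$. For small $\delta$, the levels $\pi_i,\pi_i-w_i,\pi_i-2w_i,\beta'$ are thus supportive, and $\pi_i^+,\alpha_\delta,\alpha'$ are hostile. We also require
\begin{equation}\label{eq:delta}
\delta\lambda^4\Lambda<\rho\gamma.
\end{equation}

The \emph{principal agents} are four clock agents $\aC_j$, with $j$ taken modulo $4$, two banks $\aA_0,\dots,\aA_q$ and $\aB_1,\dots,\aB_q$, an observer $\aO$, and the designated agent $\aX$. Agent $\aA_0$ will correct the clock. Each principal agent has a \emph{down level}, which is $\alpha$ for the clock agents, $\alpha_\aO$ for $\aO$, and $\alpha_\delta$ for the others. Writing $\chi=1$ for down and $\chi=0$ for up, we want the levels to be
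\begin{equation}\label{eq:levels}
\begin{aligned}
\sigma_{\aC_j}&=\alpha+(\beta-\alpha)\chi_{\aC_{j+1}}\qquad(j\ne2),\\
\sigma_{\aC_2}&=\alpha+(\beta'-\alpha)\chi_{\aC_3}-(\alpha-\alpha')\chi_{\aA_0},\\
\sigma_{\aA_i}&=\pi_i-(\pi_i-\alpha_\delta)\chi_{\aC_0}+(\pi_i^+-\pi_i)\chi_{\aC_3}\\
&\qquad-w_i(\chi_{\aB_{i'}}+\chi_{\aB_{i''}}),\\
\sigma_{\aB_i}&=\pi_i-(\pi_i-\alpha_\delta)\chi_{\aC_2}+(\pi_i^+-\pi_i)\chi_{\aC_1}\\
&\qquad-w_i(\chi_{\aA_{i'}}+\chi_{\aA_{i''}}),\\
\sigma_\aO&=1-(1-\alpha_\aO)\chi_{\aA_1},\\
\sigma_\aX&=\alpha_\delta+(1-\alpha_\delta)\chi_\aO.
\end{aligned}
\end{equation}
The last term of $\sigma_{\aA_0}$ is absent, since $w_0=0$. The next lemma realizes these levels with stochastic weights.

\begin{lemma}\label{lem:net}
For small $\delta$, there is a strongly connected network with algebraic $W$ and $p$, consisting of the principal agents, two \emph{anchors} and, if $r<1$, some \emph{relays}, with the following properties.
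\begin{itemize}
\item[(i)] Suppose the anchors hold their initial opinions, each relay $i$ holds $p_iF(\sigma_i)$, and each principal agent $i$ holds $p_i$ if $\chi_i=0$ and $p_iF(\text{its down level})$ if $\chi_i=1$. Then all opinions lie in $[-1,1]$ and~\eqref{eq:levels} holds. The relays have hostile levels, and the anchors have supportive levels with $p_i^2G\ge3\rho/4$.
\item[(ii)] Apart from edges to and from anchors, the only connections are the dependencies in~\eqref{eq:levels}, possibly routed through chains of relays.
\end{itemize}
\end{lemma}

\begin{proof}
Provisionally, let
\begin{gather*}
p_{\aC_j}=(-1)^j,\qquad p_{\aA_i}=p_{\aB_i}=\delta^{1/2},\\
p_\aO=\delta,\qquad p_\aX=-\delta^{3/2}.
\end{gather*}
A principal agent $j$ holds the opinion $\bar x_j=p_j(1-D_j\chi_j)$, where $D_j=1-F(\text{its down level})>0$. Let $\omega_{ij}$ be the coefficient of $\chi_j$ in $\sigma_i$. Then~\eqref{eq:levels} is equivalent to
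\begin{equation}\label{eq:affine}
s_i=k_i+\sum\nolimits_jQ_{ij}\bar x_j,\qquad Q_{ij}=-\frac{\omega_{ij}p_i}{p_jD_j},
\end{equation}
for suitable constants $k_i$. In~\eqref{eq:levels}, we have $\omega_{ij}\le0$ when $p_ip_j>0$, and $\omega_{ij}\ge0$ when $p_ip_j<0$. Hence $Q\ge0$. We next arrange that all row sums are below $1$.

\emph{Case 1: $r\ge1$.} All down levels are negative, so $D_j>1$. The rows of $\aC_0,\aC_1,\aC_3$ sum to the ratio in~\eqref{eq:gain}. The row of $\aC_2$ sums to this ratio plus $O(\sqrt\delta)$. All other rows sum to $O(\sqrt\delta)$. It suffices to take $\delta$ small.

\emph{Case 2: $r<1$.} Attach a chain of relays to each principal agent $j$ that has a listener. The input of the first relay is $\bar x_j/2$ plus a constant that makes it positive for both values of $\bar x_j$. The input of each later relay is $1-r/2$ times the opinion of the preceding one. For any given chain length, we can take the initial opinions of the relays so large that their levels lie in $(0,1-r)$. By~\eqref{eq:F}, each relay then holds its input divided by $1-r$. Since $(1-r/2)/(1-r)>1$, the last opinion is an affine function of $\bar x_j$ whose slope tends to infinity with the chain length. Let the listeners of $j$ listen to this relay instead, dividing their weights by the slope and adjusting their constants. For long chains, all row sums are below $1$.

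In both cases, multiply all $p_i$ and $k_i$ by a small rational $\nu>0$. This preserves the levels and puts all opinions in $[-1,1]$. Add two anchors with initial opinions $\pm1$. A row with sum $\Sigma_i<1$ gives them the weights $(1-\Sigma_i\pm\nu k_i)/2$. For small $\nu$ these are positive, make the row stochastic, and supply the constant $\nu k_i$.

Finally, let $\zeta=\min\{1,r\}/4$. Each anchor gives weight $1-\zeta$ to itself and spreads $\zeta$ equally over all other agents. Its level lies in $[1-2\zeta,1]$, which proves the claim on anchors. Every agent listens to the anchors and is heard by them, so the graph is strongly connected. Taking all free constants rational makes all entries algebraic.
\end{proof}

We fix this network from now on.

\subsection{One round of the reduced dynamics}

The clock agents and the banks form the \emph{core}. We divide time into \emph{phases}. During phase $k$, of length $\tau_k$, the only clock agent that is down is $\aC_k$. Table~\ref{tab} lists the rates that result from~\eqref{eq:levels}. In an even phase $k$, the agents of one bank run out of credit. We write $d_i^k$ for the time that its $i$th agent spends down at the end of that phase. The fractions $d_i^k/\tau_k$ carry the computation.

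\begin{table}[t]
\caption{Rates $\dot{\bar v}_i/p_i^2$ of the core agents. A starred rate is modified by the other bank, but stays positive.}\label{tab}
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{c|cccc}
$k\bmod4$&0&1&2&3\\\hline
$\aC_0$&down&$c\mu$&$-\mu$&$-\mu$\\
$\aC_1$&$-\mu$&down&$c\mu$&$-\mu$\\
$\aC_2$&$-(1+\eta\chi_{\aA_0})\mu$&$-\mu$&down&$(c+\eta)\mu$\\
$\aC_3$&$c\mu$&$-\mu$&$-\mu$&down\\
$\aA_i$&$-\delta$, then down&$g_i$&$g_i^{\,*}$&$-\kappa_i$\\
$\aB_i$&$g_i^{\,*}$&$-\kappa_i$&$-\delta$, then down&$g_i$
\end{tabular}
\end{table}

For $T>0$ and $u\in\mathbb R^q$, with the convention $u_0=1/\lambda$, define a vector $V(T,u)$ of core credits as follows. The entry of each agent is $T$ times the square of its initial opinion times
\begin{equation}\label{eq:V}
\begin{gathered}
\aC_0:\ \mu,\qquad\aC_1:\ (1+2\lambda)\mu,\qquad\aC_2:\ (c+\eta)\mu,\\
\aC_3:\ 0,\qquad\aA_i:\ \kappa_i+2\lambda\delta(1-u_i),\qquad\aB_i:\ g_i.
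\end{gathered}
\end{equation}
These are the intended credits at the midpoint of phase $-1$ when $\tau_{-1}=2T$.

A \emph{$(T,u,E)$-state} is a nonnegative credit vector that vanishes on $\aC_3$ and on the relays, is at least $\rho T/2$ on the anchors, and is within $E$ of $V(T,u)$ on the core. The credits of $\aO$ and $\aX$ are otherwise unrestricted. We call $u$ \emph{admissible} if $\Phi^l(u)\in[\frac14,\frac34]^q$ for $0\le l\le4$.

\begin{proposition}\label{prop:round}
There are $\theta,L,N>0$, depending only on the network, with the following property. Let $u$ be admissible and $E\le\theta T$. Every $(T,u,E)$-state starts a regular reduced trajectory with at most $N$ stages, with the anchors up and the relays down. It consists of a final piece of phase $-1$ followed by phases $0,\dots,7$, and it satisfies:
\begin{itemize}
\item[(i)] The first piece has length within $LE$ of $T$. For $0\le k\le7$, $0\le l\le3$ and $1\le i\le q$,
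\[
|\tau_k-2\lambda^{k+1}T|\le LE,\qquad\Big|\frac{d_i^{2l}}{\tau_{2l}}-\Phi^l_i(u)\Big|\le\frac{LE}T.
\]
\item[(ii)] At the midpoint of phase $7$, the core credits are exactly $V(T',u')$, where $T'=\tau_7/2$ and $\|u'-\Phi^4(u)\|\le LE/T$.
\end{itemize}
\end{proposition}

\begin{proof}
We first determine the event times, then show that the clock corrects itself, and finally check regularity.

\emph{Step 1: event times.} We seek a trajectory that follows Table~\ref{tab}. An agent must have spent exactly its credit when it goes down. For the clock agents and $k\ge0$, this means
\begin{align}
\tau_{k+1}+\tau_{k+2}&=c\tau_k,&&k\not\equiv3,\label{eq:c1}\\
\tau_{k+1}+\tau_{k+2}+\eta d_0^{k+1}&=(c+\eta)\tau_k,&&k\equiv3,\label{eq:c2}
\end{align}
with congruences modulo $4$.

Now consider a bank agent with index $i$ during an even phase $k$ in which the other bank goes down. When zero, one or two of its inputs are down, counted with multiplicity, its rates are respectively
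\begin{align*}
&g_i,\quad g_i,\quad g_i-2w_i^2&&\text{if }b_i\ge0,\\
&g_i,\quad g_i+2w_i^2,\quad g_i+2w_i^2&&\text{if }b_i<0.
\end{align*}
The down intervals of both inputs end with the phase, and $2w_i^2=\lambda^2\delta|b_i|$. In either case the agent gains
\[
g_i\tau_k-\lambda^2\delta\min\{b_id^k_{i'},b_id^k_{i''}\}.
\]
It also gains $g_i\tau_{k-1}$ in the preceding phase. It then spends $\kappa_i\tau_{k+1}$ and $\delta(\tau_{k+2}-d_i^{k+2})$. For even $k\ge2$, the balance is therefore
\begin{equation}\label{eq:bank}
\begin{split}
d_i^{k+2}={}&\tau_{k+2}-\lambda(1-a_i)\tau_{k+1}+\lambda^2\min\{b_id^k_{i'},b_id^k_{i''}\}\\
&-\frac{g_i}\delta\big(\tau_{k-1}+\tau_k-\vartheta\tau_{k+1}\big).
\end{split}
\end{equation}

For a core agent that is up at time $0$, the first balance uses its initial credit in place of its earlier history. In chronological order, the balances determine the length of the first piece (from $\aC_0$), then $\tau_0$ (from $\aC_1$), $d^0$ (from bank $\aA$), $\tau_1$ (from $\aC_2$), and then $\tau_2,d^2,\tau_3,\dots,\tau_8,d^8$. Phase $8$ serves only for bookkeeping. All these quantities are fixed continuous piecewise-linear functions of the initial core credits, and hence are Lipschitz.

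If $E=0$, then~\eqref{eq:V} gives a first piece of length $T$, followed by $\tau_0=2\lambda T$ and $d^0_i=u_i\tau_0$. It also makes \eqref{eq:c2} valid for $k=-1$ and \eqref{eq:bank} valid for $k=0$, with $\tau_{-1}=2T$. Substitution yields
\[
\tau_k=2\lambda^{k+1}T,\qquad d_i^{2l}=\Phi_i^l(u)\tau_{2l},\qquad d_0^{4l}=\tau_{4l}/\lambda.
\]
For small $\theta$, Lipschitz continuity now gives the estimates in (i), also for phase $8$. It gives $\tau_k\ge T$ and $0<d_i^k<\tau_k$ as well.

Between its down intervals, the credit of a core agent first increases and then decreases. It therefore stays positive until the computed time. Each core agent is down only while it is at its down level, so Lemma~\ref{lem:net} justifies the rates in Table~\ref{tab}.

Let $\aO$ be down exactly when its credit is zero and $\aA_1$ is down. Let $\aX$ be down exactly when its credit is zero and $\aO$ is up. This adds a bounded number of events, and these two agents are also down only at their down levels. We have obtained a reduced trajectory.

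\emph{Step 2: correction of the clock.} Put $\Delta=\tau_4-\lambda\tau_3$. Equation~\eqref{eq:c1} for $k=2$ and $k=1$ gives
\[
\tau_2=\tau_3/\lambda+\Delta/c,\qquad\tau_1=\tau_3/\lambda^2+\Delta/c^2.
\]
Since $g_0=\rho$, equation~\eqref{eq:bank} for $i=0$ and $k=2$ becomes $d_0^4=\tau_3-\Gamma\Delta$. As $\eta\Gamma=1+\lambda$, equation~\eqref{eq:c2} for $k=3$ yields
\[
\tau_5=c\tau_3-\tau_4+(1+\lambda)\Delta=\lambda\tau_4.
\]
By~\eqref{eq:c1}, the lengths $\tau_4,\dots,\tau_8$ are then exactly geometric with ratio $\lambda$. By~\eqref{eq:bank}, $d_0^8=\tau_8/\lambda$. Set $u_i'=d_i^8/\tau_8$. At the midpoint of phase $7$, the credits of $\aC_2$ and of bank $\aB$ are what they have gained in that phase. The credits of $\aC_0$, $\aC_1$ and bank $\aA$ are what they have yet to spend. Reading these from Table~\ref{tab} gives (ii).

\emph{Step 3: regularity.} Let
\[
\mc A=\{\aC_0,\aA_0,\dots,\aA_q\},\qquad\mc B=\{\aC_2,\aB_1,\dots,\aB_q\}.
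\]
Ignoring relays, a cycle that avoids the anchors either alternates between the two banks or lies in $\{\aC_0,\dots,\aC_3,\aA_0\}$. In the latter case it contains $\aC_0,\aC_1,\aC_2$. Thus every such cycle meets both $\mc A$ and $\mc B$.

Agents of $\mc A$ are down only in phases $0,4,8$, and agents of $\mc B$ only in phases $2,6$. Every instant is therefore at distance at least $T/2$ from all down intervals of one of the two sets. The initial credits in both sets are at least a constant times $T$, for small $\theta$, and the rates of up agents are bounded away from zero. Hence there is $\theta_1\in(0,\rho/2]$ such that, at every instant, the anchors and all members of one of the two sets have credit at least $\theta_1T$.

Subdivide the stages so that each has length at most $\theta_1T/(2M)$. The trajectory is now regular. Its duration is $O(T)$, so the number of stages is bounded.
\end{proof}

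\subsection{Leaders and followers cannot be predicted}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\rho\in(0,3+2\sqrt2)$ be rational, and fix a two-counter machine. There are an irreducible row-stochastic matrix $W$ and initial opinions $x(0)\in[-1,1]^n$, both with algebraic entries, an agent $\aX$, a number $y^*\in(0,1)$, and a computable map $(m,f)\mapsto v^{m,f}\in\mathbb Z^n$, with the following property. For every input $m\ge0$ and $f\in\{0,1\}$, consider a solution of~\eqref{eq:model} with $\rho_i\equiv\rho$ and
\begin{equation}\label{eq:box}
\Big|\log\frac{y_i(0)}{1-y_i(0)}-v_i^{m,f}\Big|<1\quad\text{for all }i.
\end{equation}
\begin{itemize}
\item[(i)] If $f=0$, then $y_\aX(t)\to1$ if the machine halts on $m$, and $y_\aX(t)\to y^*$ otherwise.
\item[(ii)] If $f=1$, then $y_\aX(t)\to y^*$ if the machine halts on $m$, and $y_\aX(t)\to1$ otherwise.
\item[(iii)] In all cases, there are four agents with $\liminf_{t\to\infty}y_i(t)<\limsup_{t\to\infty}y_i(t)=1$.
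\end{itemize}
\end{theorem}

\begin{proof}
We use the network of Lemma~\ref{lem:net}. We first follow the true solution through infinitely many rounds, and then determine the fate of $\aO$ and $\aX$.

\emph{Step 1: constants and initial data.} Take $\theta,L,N$ from Proposition~\ref{prop:round}. Take $K_0$ from Theorem~\ref{th:red}, and let $C$ be the constant of that theorem for this $N$ and for $K=K_0$. Put
\[
E=K_0+C+M(C+1),\qquad T_0=2^mT_*,
\]
where $T_*$ is a large integer, independent of $m$ and $f$. Consider the vector that equals $V(T_0,u^{m,f})$ on the core, $\rho T_0$ on the anchors, and $0$ elsewhere. Its entries are algebraic and computable from $(m,f)$. Let $v^{m,f}$ be obtained by rounding them to integers. Under~\eqref{eq:box}, the credit $v(0)$ is within $2\le K_0$ of a $(T_0,u^{m,f},E)$-state.

\emph{Step 2: induction over rounds.} Suppose that $v(t_j)$ is within $K_0$ of a $(T_j,u^{4j},E)$-state, where $u^{4j}$ is admissible and $T_j\ge T_*/2$. This holds for $t_0=0$. For large $T_*$, Proposition~\ref{prop:round} supplies a reduced trajectory and a pair $(T',u')$, which we name $(T_{j+1},u^{4j+4})$. By Theorem~\ref{th:red}, the true credits stay within $C$ of this trajectory.

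Choose a time $t_{j+1}$, at most $C+1$ after the midpoint of phase $7$, that lies outside the exceptional set of Theorem~\ref{th:red}. At that time, $v_i\ge-K_0$ for all agents, and $|v_i|\le K_0$ for $\aC_3$ and the relays. Replace the credits of $\aC_3$ and the relays by $0$, and every other credit by its positive part. The resulting vector is within $K_0$ of $v(t_{j+1})$, and its core part is within $E$ of $V(T_{j+1},u^{4j+4})$. On the anchors it is at least
\[
3\rho T_{j+1}/4-C\ge\rho T_{j+1}/2.
\]
It is therefore a $(T_{j+1},u^{4j+4},E)$-state, with the same $E$.

Since $\lambda\ge2$, we have $T_{j+1}\ge256T_j-LE$. For $T_*\ge2LE$, induction gives $T_{j+1}\ge256^{j+1}T_0/2$. Fill in the sequence by $u^{4j+l}=\Phi^l(u^{4j})$ for $l=1,2,3$. Errors then occur only at the indices $l=4j+3$, where
\[
\|u^{l+1}-\Phi(u^l)\|\le\frac{LE}{T_j}\le\frac{128LE}{T_*}\,2^{-m}4^{-l}.
\]
For large $T_*$, this is~\eqref{eq:pseudo}. Extending the sequence built so far by exact iteration and applying Lemma~\ref{lem:gates} shows that $u^{4j+4}$ is admissible. This closes the induction.

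Concatenate the reduced trajectories on the intervals $[t_j,t_{j+1})$, and number the phases consecutively. We obtain credits $\bar v$ on $[0,\infty)$ with $\|v-\bar v\|\le C$. They jump by at most $C+K_0$ at the restart times, which lie in the phases $k\equiv7\pmod8$. By Proposition~\ref{prop:round}(i) and Lemma~\ref{lem:gates},
\[
\frac{\tau_{k+1}}{\tau_k}\to\lambda,\qquad\frac{d_1^{4l}}{\tau_{4l}}\to u_\infty=\frac12\pm\gamma,
\]
with the plus sign exactly when the final flag is $1$. The reduced credit of each clock agent is unbounded, and it vanishes in every fourth phase. This proves (iii).

\emph{Step 3: the outcome.} Measure the credits of $\aO$ and $\aX$ in units of $p_\aO^2$ and $p_\aX^2$. While $\aO$ is up, its rate is $\rho$ if $\aA_1$ is up, and $\rho-2\rho\Lambda$ if $\aA_1$ is down. For $k\equiv0\pmod4$, let $S_k$ be its reduced credit at the end of phase $k$. The phases $k-3,\dots,k$ have total length $(\Lambda+o(1))\tau_k$, so
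\begin{equation}\label{eq:S}
S_k=\max\big\{0,\ S_{k-4}+\rho\Lambda\big(1-2u_\infty+o(1)\big)\tau_k\big\}.
\end{equation}

\emph{Case 1: the final flag is $1$.} By~\eqref{eq:S}, $S_k=0$ for all large $k$. The shortfall of $\aO$ in phase $k$ is then $(2\rho\Lambda\gamma+o(1))\tau_k$, and its rate of loss is less than $2\rho\Lambda$. Hence $\aO$ is down for at least $(\gamma+o(1))\tau_k$ at the end of phase $k$. During this time $\aX$ gains at rate $\rho$, so it ends the phase with credit at least $(\rho\gamma+o(1))\tau_k$. Over the next four phases it loses at most $(\delta\lambda^4\Lambda+o(1))\tau_k$. By~\eqref{eq:delta}, $\bar v_\aX(t)\to\infty$, and thus $y_\aX(t)\to1$.

\emph{Case 2: the final flag is $0$.} Now~\eqref{eq:S} gives $S_k\ge(2\rho\Lambda\gamma+o(1))\tau_k$. Between the ends of phases $k$ and $k+4$, the reduced credit of $\aO$ rises and then falls, apart from at most one bounded jump. It is thus at least $\min\{S_k,S_{k+4}\}-O(1)$, while the elapsed time is $O(\tau_k)$. So $v_\aO(t)$ grows at least linearly in $t$. The same holds for the anchors, whose credits are at least $\rho T_j/2-C$ during round $j$.

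By \eqref{eq:credit} and~\eqref{eq:xp}, these three agents satisfy $\int_0^\infty|x_i-p_i|<\infty$. Apply Lemma~\ref{lem:one}(ii), with $\tau\to\infty$, along the relays of $\aO$, if any, and then to $\aX$. We obtain
\[
\textstyle\int_0^\infty|v_\aX-v_{\alpha_\delta}|<\infty.
\]
Since $\dot v_\aX$ is bounded, $v_\aX(t)\to v_{\alpha_\delta}$. Hence $y_\aX(t)\to y^*:=z_{\alpha_\delta}$. The two cases prove (i) and (ii).
\end{proof}

\begin{corollary}\label{cor:main}
For every rational $\rho\in(0,3+2\sqrt2)$, there are a strongly connected directed network with $\rho_i\equiv\rho$ and fixed algebraic $W$ and $x(0)$, and an agent $\aX$, such that neither of the sets
\begin{align*}
&\{y(0)\in(\mathbb Q\cap(0,1))^n:\ \aX\text{ emerges as a leader}\},\\
&\{y(0)\in(\mathbb Q\cap(0,1))^n:\ \aX\text{ emerges as a follower}\}
\end{align*}
is recursively enumerable. In particular, both are undecidable.
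\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} to Minsky's machine. From $(m,f)$ we can compute a rational point satisfying~\eqref{eq:box}. The point for $f=1$ lies in the first set exactly when the machine does not halt on $m$. The same is true of the point for $f=0$ and the second set. The nonhalting inputs are not recursively enumerable.
\end{proof}

\begin{remark}
The instances covered by an effective family of sufficient conditions, each verifiable by a finite computation, form a recursively enumerable set. Hence no effective refinement of the conditions in~\cite[Theorems~1 and~2]{alutto} can become necessary for the general model, for either role. Nor is the role a property of the individual. In Theorem~\ref{th:main}, all agents have the same parameter, all initial opinions are fixed, and one may take $y_\aX(0)=1/2$ in every instance.
\end{remark}

\begin{remark}
Perpetual turnover of leadership needs only the clock. Keep $\aC_0,\dots,\aC_3$ and $\aA_0$, and delete the other principal agents. The proof of Theorem~\ref{th:main}(iii) is unchanged. For rational $\rho\in[1,3+2\sqrt2)$ no relays are needed, so a strongly connected network of seven agents fails to converge for an open set of initial leadership levels.
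\end{remark}

\section{Conclusion}\label{sec:end}

We showed that, in the model of~\cite{alutto}, the emergence of a given agent as a leader or as a follower is undecidable on a fixed directed network, for every common rational $\rho\in(0,3+2\sqrt2)$. The cause is that a leader can accumulate unlimited credit, which the group can use as memory.

This is a worst-case result. It needs exactly tuned weights, and initial leadership levels that approach $1$ as the input grows. We do not know whether it extends to a common $\rho\ge3+2\sqrt2$, to symmetric weights, or to groups whose initial opinions all have the same sign. These classes, and variants of the model in which credit decays, are where a complete criterion for leadership may still exist.

\end{document}
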